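# Distribution Regression with Instruments but without a First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** IV estimators for the semiparametric distribution regression model rely on a control function or a copula restriction. We ask what can be learned if the instrument is only known to be independent of the rank of the outcome. For an ordered regressor, under relevance and tail conditions that cover ordered probit selection, the usual order condition is wrong. A binary instrument identifies the model if selection works against the causal effect. If selection reinforces the effect, the identified set is infinite-dimensional. A third instrument value generically restores identification, for any number of regressor levels, and yields a monotone, tuning-free, $\sqrt n$-consistent estimator with finite-sample confidence bands. For a smoothly distributed regressor with a nonzero effect, no estimator has a locally uniform polynomial rate.

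**JEL Classification:** C14, C26, J30

**Keywords:** Discrete endogenous regressor, ill-posedness, order condition, rank similarity

## 1. Introduction

Distribution regression (DR), due to Foresi and Peracchi (1995), describes a conditional distribution by one binary response model per threshold. Since Chernozhukov, Fernández-Val and Melly (2013), it has been the standard alternative to quantile regression, in particular for wage data.

Wied (2022) allows for an endogenous regressor by fitting an IV probit at each threshold. This requires a continuous regressor, a linear first stage and jointly normal errors. His leading example, years of education, is discrete, and he names discrete regressors as an open problem. Related methods also restrict selection. Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2020) and Mayer and Wied (2026) use control functions for continuous regressors, as do the nonparametric results of Torgovitsky (2015) and D'Haultfœuille and Février (2015). Chernozhukov, Fernández-Val, Han and Wüthrich (2024) cover ordered regressors and binary instruments by assuming a locally constant copula parameter.

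For quantile regression, no model of selection is needed. Chernozhukov and Hansen (2005) only use that the rank of the outcome is independent of the instrument. Without functional form, their rank condition needs as many instrument values as the regressor has levels. With a linear quantile function, a binary instrument suffices (Chernozhukov and Hansen, 2006). Kook and Pfister (2024) estimate distribution functions from the same restriction, but for a binary regressor, where the DR model is saturated. To our knowledge, it is not known whether this restriction identifies a nonsaturated DR model, or at which rate.

We give three answers.

1. For an ordered regressor and a binary instrument, identification depends on the direction of selection. It fails in the textbook case in which education raises wages and abler people obtain more education (Theorem 1).
2. Three instrument values generically give global identification and $\sqrt n$-consistency for both directions, however many levels the regressor has (Theorems 2 and 3).
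3. For a smoothly distributed regressor, no polynomial rate is attainable (Theorem 4). Ill-posedness is familiar from nonparametric IV quantile regression (Horowitz and Lee, 2007). Here it occurs with finitely many coefficients per threshold.

The first two answers need conditions on the true selection probabilities. These play the role of a rank condition: they are not imposed on competing parameter values, and the estimator does not use them.

Section 2 sets up the model. Sections 3 and 4 treat identification and estimation for ordered regressors, and Section 5 treats continuous ones. Section 6 lists open questions. All proofs are in the Appendix.

## 2. Model

Let $Y$ be the outcome, $D$ a scalar endogenous regressor, $X$ exogenous regressors including a constant, and $Z$ an instrument. Given $X=x$, the potential outcome $Y(d)$ has the distribution function
$$F(y|x,d)=\Phi\big(x'\beta_1(y)+d\beta_2(y)\big),\tag{2.1}$$
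which is continuous and strictly increasing in $y$. The only further restriction is
$$U:=X'\beta_1(Y)+D\beta_2(Y),\qquad U\mid (X,Z)\sim\mathcal N(0,1).\tag{2.2}$$
It follows from instrument independence and rank similarity (Chernozhukov and Hansen, 2005). Conversely, suppose that some $\beta$ whose index is an increasing bijection of $\mathbb R$ satisfies (2.2). Solving $X'\beta_1(y)+d\beta_2(y)=U$ for $y$ then defines rank invariant potential outcomes that generate the data. Two such solutions of (2.2) are therefore observationally equivalent.

The parameter space $\mathcal B$ consists of all functions $\tilde\beta$ whose index is nondecreasing in $y$ for every $(x,d)$ in the support. No smoothness is required. If $D$ ranges over the whole real line, monotonicity forces $\beta_2$ to be constant, so ordered regressors are a natural setting for slopes that vary with $y$.

In Sections 3 and 4, $D\in\{0,\dots,K\}$ with $K\ge2$, and $Z$ has support $\{0,1\}$ or $\{0,1,2\}$. We work within one covariate cell, so $X=1$. Write
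$$g_d=\beta_1+d\beta_2,\qquad q_d=g_d^{-1},\qquad b=-\beta_2,\qquad p_{zd}(t)=P(D=d\mid U=t,Z=z).$$
Then (2.2) says that, for all $t$ and $z$,
$$\sum_{d=0}^K P\big(Y\le q_d(t),\,D=d\mid Z=z\big)=\Phi(t).\tag{2.3}$$
The equation for level $t$ involves $\beta$ at $K+1$ different, unknown thresholds. In contrast to IV probit and IV quantile regression, the problem does not split into finite-dimensional ones.

**Assumption 1.** For some $L\ge1$:

1. $\beta$ is $C^1$, and $b,g_0',\dots,g_K'$ take values in $[1/L,L]$.
2. Each $p_{zd}$ is positive and $C^1$, with $|(\log p_{zd})'(t)|\le L(1+|t|)$.
3. For every $t$, the ratio $p_{1d}(t)/p_{0d}(t)$ is strictly increasing in $d$.

Part 1 says that $D$ raises the outcome. For a negative effect, replace $Y$ by $-Y$. Part 3 is the usual monotone likelihood ratio condition for relevance.

For $\tilde\beta\in\mathcal B$ with indices $\tilde g_d$, we measure the violation of (2.2) by
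$$r(\tilde\beta)=\max_z\sup_t\big|P(\tilde g_D(Y)\le t\mid Z=z)-\Phi(t)\big|.$$
Fix an arbitrary compact interval $\mathcal Y$, let $\|\cdot\|_{\mathcal Y}$ be the supremum norm on it, and define
$$\Omega(\eta)=\sup\big\{\|\tilde\beta-\beta\|_{\mathcal Y}:\ \tilde\beta\in\mathcal B,\ r(\tilde\beta)\le\eta\big\}.$$
If $\Omega(\eta)\to0$ as $\eta\downarrow0$ for every $\mathcal Y$, then $\beta$ is globally identified.

## 3. Identification

### 3.1. Binary Instruments

**Definition 1.** $D$ is *low* at an end $+\infty$ or $-\infty$ if, as $t$ tends to this end,
$$p_{11}(t)\to0\ \text{ eventually monotonically},\qquad \frac{p_{1d}(t)}{p_{11}(t)}\to0\ \ (d\ge2),\qquad \limsup\frac{p_{01}(t)}{p_{11}(t)}<1.$$
$D$ is *high* at this end if the same holds for $(K-D,1-Z)$. Selection is *offsetting* if $D$ is low at $+\infty$ or high at $-\infty$. It is *reinforcing* if $D$ is low at $-\infty$ and high at $+\infty$.

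**Theorem 1.** *Suppose that Assumption 1 holds and $Z$ is binary.*

*(a) If selection is offsetting, then $\Omega(\eta)\to0$, so $\beta$ is identified in $\mathcal B$. Suppose more specifically that $D$ is low at $+\infty$ and that, for some $\mu,\nu>0$ and $t\to\infty$,*
$$p_{1,d+1}(t)/p_{1d}(t)=O(e^{-\mu t})\quad(0\le d<K),\qquad \log\big(p_{11}(t)\varphi(t)\big)\ge-(\nu+o(1))t^2/2 .$$
*Then $\Omega(\eta)=O(\eta^\alpha)$ for every $\alpha\in(0,1]$ with $\alpha<\mu/(\nu\bar b)$, where $\bar b=\limsup_{y\to\infty}b(y)$.*

*(b) If selection is reinforcing, every $y^*\in\mathbb R$ has a compact neighborhood $I$ with the following property. For every $\psi=(\psi_1,\psi_2)$ with support in $I$ and sufficiently small $C^1$ norm, there is a solution $\tilde\beta$ of (2.2) with strictly increasing $C^1$ indices, $\|\tilde\beta-\beta\|_{C^1}=O(\|\psi\|_{C^1})$, and*
$$\tilde g_d=g_d+\psi_1+d\psi_2\quad\text{on } I\text{ for all }d\ge2 .$$
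*In particular, $\beta$ is not identified. If $K\ge3$, then $\tilde\beta=\beta+\psi$ on $I$, and no value $F(y|d)$ is identified.*

The intuition is as follows. The two equations (2.3) at level $t$ determine $q_0(t)$ and $q_1(t)$ from $q_2(t),\dots,q_K(t)$, which depend on $\beta$ at higher thresholds. This gives a downward recursion, as in the method of steps for delay equations (Bellman and Cooke, 1963), and there is a symmetric upward one. The downward recursion damps errors wherever $D$ is low.

If this happens at $+\infty$, any error would have to stem from ever larger errors further up, which monotonicity excludes. Under reinforcing selection, a local change of $\beta$ can instead be compensated by corrections that die out in both tails. Extreme outcomes are used for identification in a different model by D'Haultfœuille and Maurel (2013).

### 3.2. Instruments with Three Values

Let $\kappa_d=p_{1d}/p_{11}$.

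**Assumption 2.** $Z$ has support $\{0,1,2\}$. There is an end, $+\infty$ or $-\infty$, at which $D$ is low, $b'\to0$, and the following limits hold:

1. $|t|^{-1}\log p_{11}(t)\to-\infty$, and $p_{01}(t)/p_{z1}(t)\to0$ for $z=1,2$.
2. $|t|^{-1}\log\kappa_d(t)\to-\mu_d$, where $0=\mu_1<\dots<\mu_K<\infty$ and no three of the points $(d,\mu_d)$ are collinear.
3. $p_{2d}(t)/\big(p_{21}(t)\kappa_d(t)\big)\to m_d$, where $m_1,\dots,m_K\in(0,\infty)$ are distinct.

**Theorem 2.** *Under Assumptions 1 and 2, $\Omega(\eta)=O(\eta)$. In particular, $\beta$ is identified in $\mathcal B$.*

The proof shows that the equations (2.3) on one bounded range of levels already determine $\beta$ on a long interval. It uses a maximum principle with a convex exponential weight, a device borrowed from Carleman estimates.

### 3.3. Ordered Probit Selection

The discrete analogue of the design in Wied (2022) is
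$$D=\#\{d\in\{1,\dots,K\}:\ c_d<\gamma_Z+V\}.\tag{3.1}$$
Here $c_1<\dots<c_K$, the shift $\gamma_z$ is strictly increasing in $z$, and $(U,V)$ is standard bivariate normal, independent of $Z$, with correlation $\rho$. The researcher does not know that the data have this form.

**Corollary 1.** *Suppose that Assumption 1.1 and (3.1) hold with $0<|\rho|<1$.*

*(a) For binary $Z$, $\beta$ is identified if and only if $\rho<0$. In that case $\Omega(\eta)=O(\eta^\alpha)$ for all $\alpha\in(0,1]$ with $\alpha<|\rho|\min_d(c_{d+1}-c_d)/\bar b$.*

*(b) For binary $Z$, $\rho>0$ and distinct numbers $c_d-\gamma_z$, identification fails even if everything in (3.1) is known except for the copula of $(U,V)$.*

*(c) Let $Z$ take three values, let $b'(y)\to0$ as $|y|\to\infty$, and let no three points $(d,c_d)$ be collinear. Then $\Omega(\eta)=O(\eta)$ for both signs of $\rho$.*

The condition in (c) holds for almost all cutpoints. The location model $Y=D+U$ is both a DR model and a linear quantile model. With a binary instrument, the rank condition of linear IV quantile regression holds there for both signs of $\rho$. Hence the two models are no longer interchangeable once the regressor is endogenous.

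## 4. Estimation Procedure

Given an i.i.d. sample of size $n$, let $\hat G_z(\cdot\,;\tilde\beta)$ be the empirical distribution function of the residuals $\tilde g_{D_i}(Y_i)$ with $Z_i=z$. Put
$$S_n(\tilde\beta)=\max_z\sup_t|\hat G_z(t;\tilde\beta)-\Phi(t)|,$$
where $z$ runs over the observed values. Let $\hat\beta\in\mathcal B$ minimize $S_n$ up to $1/n$. This is a closest empirical distribution estimator in the sense of Manski (1983). It has no tuning parameter, and the estimate $\Phi(\hat g_d(\cdot))$ is monotone for all $d$ without a second step.

At the true coefficient, the residuals are i.i.d. standard normal given the instruments, so the conditional law of $S_n$ is known. Let $k_n$ be its $95\%$ quantile, say, and set $\mathcal C_n=\{\tilde\beta\in\mathcal B:S_n(\tilde\beta)\le k_n\}$. This follows the pivotal approach of Chernozhukov, Hansen and Jansson (2009). The envelope of $\mathcal C_n$ gives a band for $F(y|d)$, simultaneously in $y$ and $d$.

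**Theorem 3.** *Let $P$ satisfy Assumption 1. Let the data be drawn from laws $P_n$ that satisfy (2.2) with coefficients $\beta^{(n)}\in\mathcal B$ and have total variation distance $O(n^{-1/2})$ from $P$, for example $P_n=P$. Then $\mathcal C_n$ contains $\beta^{(n)}$ with probability at least $0.95$ for every $n$. Moreover,*
$$\sup_{\tilde\beta\in\mathcal C_n\cup\{\hat\beta\}}\|\tilde\beta-\beta^{(n)}\|_{\mathcal Y}\le2\Omega(\eta_n)\quad\text{with}\quad\eta_n=O_p(n^{-1/2}).$$
*The error is thus $O_p(n^{-1/2})$ in the setting of Theorem 2. In the two settings of Theorem 1(a), it is $o_p(1)$ and $O_p(n^{-\alpha/2})$, respectively.*

In the design (3.1) with $\rho<0$, even a binary instrument gives the rate $\sqrt n$ if $|\rho|\min_d(c_{d+1}-c_d)>\bar b$. The coverage statement does not need identification.

## 5. Continuous Regressors

We return to (2.1) with arbitrary covariates and instruments.

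**Assumption 3.** The $y$-derivative of $x'\beta_1(y)+d\beta_2(y)$ exists and is bounded away from zero. Given $(U,X,Z)$, the outcome has a $C^\infty$ density $f$ with $E\int|\partial_y^Nf(y|U,X,Z)|\,dy<\infty$ for all $N$.

Given $(U,X)$, the outcome is a function of $D$. The assumption therefore describes a smoothly distributed regressor with a nonzero effect.

**Theorem 4.** *Let $P$ satisfy (2.2) and Assumption 3. Fix $(y_0,x_0,d_0)$, $\alpha>0$ and $k\in\mathbb N$. For large $n$, there are laws $P_n$ satisfying (2.1) and (2.2), with distribution functions $F_n$, such that*
$$n\,\mathrm{TV}(P_n,P)\to0\qquad\text{and}\qquad|F_n(y_0|x_0,d_0)-F(y_0|x_0,d_0)|\ge n^{-\alpha}.$$
*The law of $(D,X,Z)$ is the same under $P_n$ and $P$. The coefficient of $P_n$ is $(1+o(1))\beta$ plus a function that tends to zero in $C^k$. Consequently, every estimator has an error of at least $n^{-\alpha}/2$ with probability at least $1/2-o(1)$ under $P$ or under $P_n$.*

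**Remark 1.** Before censoring, the simulation design of Wied (2022) is $Y=1+X+D+U$ and $D=1+X+Z+V$, with scalar $X$ and normal variables. It satisfies Assumption 3.

The coefficient is identified by (2.2) in this design. Monotonicity makes both slopes of any solution constant, so its intercept $\tilde a$ has $E(\tilde a(Y)|X,Z)$ affine in $(X,Z)$. By completeness of the normal location family, $\tilde a$ is affine. The mean and variance conditions then give $\tilde\beta=\beta$.

Under $P_n$, the first stage is unchanged, and each of the two errors is still normal given $(X,Z)$. So weakening joint normality to marginal normality turns the rate $\sqrt n$ into one slower than every power of $n$.

## 6. Conclusion and Outlook

DR can be combined with instruments without modelling the first stage or the copula. Contrary to the control function approach, this works for ordered regressors and breaks down for smooth ones. It also needs one more instrument value than counting equations suggests, unless selection offsets the effect.

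Several questions remain. Our positive results concern rates. Their constants depend on tail probabilities and may be very large, and minimizing $S_n$ is a nonconvex problem. We have no limit distribution, and we do not claim that the exponent in Theorem 1(a) is sharp. Outcomes with mass points, selection that stays bounded in the tails, and collinear cutpoints in Corollary 1(c) are not covered.

## A. Appendix

Constants $c,C>0$ may change from line to line and never depend on the candidate $\tilde\beta\in\mathcal B$. Put $\langle t\rangle=1+|t|$ and $f_{zd}=p_{zd}\varphi$. We describe a candidate by its index errors and by its quantile errors,
$$h_d=\tilde g_d-g_d,\qquad s_d(t)=\sup\{g_d(y):\tilde g_d(y)\le t\}\in[-\infty,\infty],\qquad\delta_d(t)=s_d(t)-t.$$
With $|h|=\max_d|h_d|$, linearity in $d$ gives
$$h_d=d\,h_1-(d-1)h_0,\qquad|h|\le C\max(|h_d|,|h_j|)\quad\text{for any }d\ne j.\tag{A.1}$$
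The violation of (2.2) at level $t$ is
$$R_z(t):=P(\tilde g_D(Y)\le t\mid Z=z)-\Phi(t)=\sum_{d=0}^K\int_t^{t+\delta_d(t)}f_{zd}(u)\,du.\tag{A.2}$$
By Assumption 1.2,
$$f_{zd}(u)/f_{zd}(t)=1+O(\langle t\rangle|u-t|)\quad\text{if }\langle t\rangle|u-t|\le1.\tag{A.3}$$

*Transfer rule.* Monotonicity gives $g_d(y)<s_d(t)\Rightarrow\tilde g_d(y)\le t\Rightarrow g_d(y)\le s_d(t)$. Hence, for $0\le\eta<\iota$:

- If $\delta_d\ge-\eta$ (respectively $\le\eta$) on $[g_d(y)-\iota,g_d(y)+\iota]$, then $h_d(y)\le\eta$ (respectively $\ge-\eta$).
- If $h_d\le\eta$ (respectively $\ge-\eta$) on $\{y:|g_d(y)-t|\le\iota\}$, then $\delta_d(t)\ge-\eta$ (respectively $\le\eta$).

*Symmetries.* On $\{Z\le1\}$, the reflection $(Y,D,Z,U)\mapsto(-Y,K-D,1-Z,-U)$ replaces $g_d(y)$ by $-g_{K-d}(-y)$. It preserves Assumption 1, $\mathcal B$ and the distances in $r$, and it turns "high at $\pm\infty$" into "low at $\mp\infty$". Also, after replacing $Y$ by $g_1(Y)$ and enlarging $L$, we may assume $g_1(y)=y$. Then $|g_d(y)-y|\le KL$.

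For a $C^1$ function $u$, write $Nu(t)=\langle t\rangle|u(t)|+|u'(t)|$. Assumption 1 is maintained in Lemmas 1 to 4.

**Lemma 1.** *Let $\mathcal J$ be a compact interval, or a closed half-line at whose infinite end $D$ is low. Regard the sum in (A.2) as a function $R_z$ of $t\in\mathcal J$ and $\delta\in\mathbb R^{K+1}$. There are $\vartheta,\vartheta',C>0$ with the following properties.*

*(a) If $\langle t\rangle\max_d|\delta_d|\le\vartheta$, then*
$$\frac{|\delta_0|}{p_{11}(t)}+|\delta_1|\le C\sum_{d\ge2}\kappa_d(t)|\delta_d|+C\,\frac{|R_0|+|R_1|}{f_{11}(t)}.$$

*(b) If $\langle t\rangle\max_{d\ge2}|\delta_d|\le\vartheta'$, then $R_0=R_1=0$ has exactly one solution $(\delta_0,\delta_1)$ in the range of (a). If $\delta_2,\dots,\delta_K$ are $C^1$ functions of $t$, so is this solution, and $N\delta_0+N\delta_1\le C\sum_{d\ge2}\kappa_dN\delta_d$.*

*Proof.* Put $w=(\delta_0/p_{11}(t),\delta_1)'$ and $R=(R_0,R_1)'$. By (A.3), the Jacobian of $R/f_{11}(t)$ with respect to $w$ is $A(t)+O(\vartheta)$, where
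$$A=\begin{pmatrix}p_{00}&p_{01}/p_{11}\\p_{10}&1\end{pmatrix}.$$
Assumption 1.3 gives $\det A>0$ and $p_{0d}/p_{1d}\le p_{01}/p_{11}$ for $d\ge1$. At an end where $D$ is low, $p_{00}$ and $p_{10}$ therefore tend to one, and $\liminf\det A>0$. So $A$, $A^{-1}$ and $\kappa_2,\dots,\kappa_K$ are bounded on $\mathcal J$. For $d\ge2$, the derivative of $R/f_{11}$ with respect to $\delta_d$ is $O(\kappa_d)$. Thus
$$R/f_{11}=Aw+O(\vartheta|w|)+O\Big(\sum_{d\ge2}\kappa_d|\delta_d|\Big),$$
which gives (a) for small $\vartheta$.

For small $\vartheta$, the map $w\mapsto w-A^{-1}R/f_{11}$ has Lipschitz constant at most $1/2$ on the range of (a). For small $\vartheta'$, it maps the ball $|w|\le\vartheta/(2\langle t\rangle)$ into itself. This gives existence and uniqueness, and the implicit function theorem gives smoothness. Differentiating $R_z=0$ and using (A.3) and (a), we get
$$\sum_df_{zd}(t+\delta_d)\,\delta_d'=\sum_d\big(f_{zd}(t)-f_{zd}(t+\delta_d)\big)=O\Big(\langle t\rangle f_{11}\sum_{d\ge2}\kappa_d|\delta_d|\Big).$$
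Solving for $(\delta_0'/p_{11},\delta_1')$ with the same Jacobian completes (b). $\square$

**Lemma 2.** *There is $\ell>0$ such that, for every interval $J$ of length $\ell$, there are $c,C>0$ with*
$$\eta:=r(\tilde\beta)+\sup_J|h|\le c\quad\Longrightarrow\quad\sup_{\mathcal Y}|h|\le C\eta.$$

*Proof.* By reflection, it suffices to treat the points of $\mathcal Y$ below $J$. Let $\iota=1/(4L)$. For large $\ell$, the set $g_0(J)\cap g_1(J)$ contains an interval $[t'-\iota,t''+\iota]$ with $t''=t'+KL+1$. By transfer, $|\delta_0|,|\delta_1|\le\eta$ on $[t',t'']$.

Fix $t_*<\min(t',\min g_1(\mathcal Y))-1$. Suppose that $\delta_0,\delta_1=O(\eta)$ on $[t^\circ,t'']$, where $t_*<t^\circ\le t'$. Let $\max(t_*,t^\circ-\zeta)\le t\le t^\circ$, with a step size $\zeta\le1/(2L)$ chosen below.

If $d\ge2$ and $|g_d(y)-t|\le\iota$, then $g_0(y)$ and $g_1(y)$ lie in $[t-\iota+1/L,\,t+\iota+KL]$. Their $\iota$-neighborhoods are contained in $[t^\circ,t'']$. Transfer and (A.1) give $\delta_d(t)=O(\eta)$.

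For $d\le1$, monotonicity of $s_d$ gives $\delta_d(t)\le\zeta+O(\eta)$. So each integral in $R_1(t)$ is at most $\zeta+O(\eta)$. Their sum is at least $-\eta$, so each is at least $-K\zeta-O(\eta)$. The $f_{1d}$ are bounded away from zero on $[t_*-1,t']$. Hence $|\delta_d(t)|\le C_0\zeta+O(\eta)$ for small $\zeta$ and $\eta$, with $C_0$ independent of $t^\circ$.

Choose $\zeta$ so small that $C_0\zeta\langle t\rangle\le\vartheta/2$ on $\mathcal J=[t_*,t']$. For small $\eta$, Lemma 1(a) applies and gives $\delta_0(t),\delta_1(t)=O(\eta)$. After finitely many steps, this holds on $[t_*,t'']$. Transfer and (A.1) conclude the proof. $\square$

The next lemma makes the results global. It shows that every approximate solution in $\mathcal B$ is close to $\beta$ in the tail.

**Lemma 3.** *Let $g_1(y)=y$, let $D$ be low at an end, and let $H>0$. Put $H'=H+4(KL+1)$ and*
$$c(\tau)=\tau^{-2}\min_{|t-\tau|\le H'}f_{11}(t).$$
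*As $\tau$ tends to this end, all $h_d$ and $\delta_d$ are $o(1/|\tau|)$ on $[\tau-H,\tau+H]$, uniformly over $\tilde\beta\in\mathcal B$ with $r(\tilde\beta)\le c(\tau)$.*

*Proof.* By transfer, it suffices to bound $h$ for $|y-\tau|\le H+KL+1$. We treat the end $+\infty$. The sign of $b$ is not used, so the other end follows by passing to $(-Y,-U)$.

Let $\bar\Phi=1-\Phi$, $G_{zd}(s)=\int_s^\infty f_{zd}$, $G=G_{11}$ and $B_d=G_{1d}-G_{0d}$. Note that $\sum_{d=0}^KB_d=0$. By Definition 1 and Assumption 1.3, as $s\to\infty$,
$$G=o(\bar\Phi),\qquad G_{10}\sim\bar\Phi,\qquad G_{1d}=o(G)\ \ (d\ge2),\qquad c\,G_{1d}\le B_d\le G_{1d}\ \ (d\ge1).$$
Monotonicity of $p_{11}$ gives $G(s)\le f_{11}(s)/s$, and (A.3) gives $G(s)\ge cf_{11}(s)/s$. So the logarithmic derivatives of $\bar\Phi$, $G$ and $B_1$ lie between $-Cs$ and $-cs$ for large $s$.

Let $|t-\tau|\le H'$ and $s_d=s_d(t)$. By the choice of $c(\tau)$,
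$$\sum_dG_{zd}(s_d)=\bar\Phi(t)+o(G(t)),\qquad z=0,1.\tag{A.4}$$
In particular, all $s_d$ tend to infinity. Subtracting the two equations yields
$$\sum_{d\ge1}B_d(s_d)=\sum_{d\ge1}B_d(s_0)+o(G(t)).\tag{A.5}$$
Thus $\sum_{d\ge1}G_{1d}(s_d)=o(\bar\Phi(s_0))+o(\bar\Phi(t))$. Inserting this into (A.4) shows $\bar\Phi(s_0)\sim\bar\Phi(t)$, that is, $\delta_0(t)=o(1/\tau)$. Now (A.5) becomes
$$\sum_{d\ge1}B_d(s_d)=(1+o(1))B_1(t).\tag{A.6}$$
All terms are nonnegative, so $\delta_1(t)\ge-o(1/\tau)$.

We apply the transfer rule three times with $\iota=1$. Each application shortens the window by $KL+1$ on both sides. First, $h_0=o(1/\tau)$ and $h_1\le o(1/\tau)$, so $h_d\le o(1/\tau)$ for all $d$ by (A.1). Second, $\delta_d\ge-o(1/\tau)$ for all $d$. For $d\ge2$ this implies
$$B_d(s_d)\le G_{1d}\big(t-o(1/\tau)\big)=o(B_1(t)).$$
Hence (A.6) gives $B_1(s_1)\sim B_1(t)$ and $\delta_1=o(1/\tau)$. Third, $h_1=o(1/\tau)$, and the claim follows from (A.1). $\square$

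*Proof of Theorem 1(a).* By the symmetries, assume that $D$ is low at $+\infty$ and $g_1(y)=y$. Fix $b^+>\bar b$ and $\iota\le1/(4L)$ with $2\iota<b^+-\bar b$. Apply Lemma 3 with a large $H$, and let $r(\tilde\beta)\le\eta$.

Let $y$ be large and $d\le1<j$. If $|g_j(y')-g_d(y)|\le2\iota$, then $y\le y'\le y+(j-d)b^+$. The lower bound holds because $g_d(y')=g_j(y')+(j-d)b(y')>g_d(y)$. The upper bound follows from $g_j(y)=y-(j-1)b(y)$.

If $\eta\le c(y)$, Lemma 3 allows us to use Lemma 1(a) and the transfer rule. For $d=0,1$ they give
$$|h_d(y)|\le C\sup_{|t-y|\le L+1}\ \sum_{j\ge2}p_{11}(t)^{1-d}\kappa_j(t)\sup_{[y,\,y+(j-d)b^+]}|h|+\frac{C\eta}{c(y)}.$$

Put $W(y)=e^{\lambda y^2/2}$. For the first claim take $\lambda=0$. The coefficients in the sum then tend to zero. For the second claim take $0<\lambda<\mu/b^+$. The coefficients are then $O(e^{-(j-d)\mu y})$, whereas $W(y+(j-d)b^+)/W(y)=O(e^{(j-d)\lambda b^+y})$. In both cases, by (A.1), there is $T_1$ such that
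$$\frac{|h(y)|}{W(y)}\le\frac12\sup_{[y,\,y+Kb^+]}\frac{|h|}W+\frac{C\eta}{c(y)W(y)}\qquad\text{if }y\ge T_1\text{ and }\eta\le c(y).$$
We may assume that $c(\cdot)$ decreases on $[T_1,\infty)$. Take the supremum over $[T_1,T]$ and bound $h$ on $[T,T+Kb^+]$ by Lemma 3. For $\eta\le c(T)$, we obtain
$$\sup_{[T_1,T]}\frac{|h|}W\le\frac{C}{T\,W(T)}+\sup_{y\in[T_1,T]}\frac{C\eta}{c(y)W(y)}.\tag{A.7}$$

For $\lambda=0$, let $\eta\to0$ and then $T\to\infty$. Lemma 2 with $J=[T_1,T_1+\ell]$ gives $\Omega(\eta)\to0$.

For the rate, choose $\nu'>\nu$ and $b^+$ such that $\lambda:=\alpha\nu'<\mu/b^+$. Take $T_1$ so large that $c(y)\ge e^{-\nu'y^2/2}$ for $y\ge T_1$, and define $T$ by $\eta=e^{-\nu'T^2/2}$. Since $\lambda\le\nu'$, both terms in (A.7) are $O(\eta^\alpha)$. Lemma 2 gives the claim. $\square$

Write $\|h\|_*=\max_d\sup_yNh_d(y)$.

**Lemma 4.** *Let $D$ be low at $-\infty$ and let $t_1\in\mathbb R$. Let $\beta^*$ be a $C^1$ candidate with sufficiently small $\|h^*\|_*$, all of whose quantile errors $\delta_d^*$ vanish near $t_1$. Then there is a $C^1$ candidate $\tilde\beta$ with $\|h\|_*\le C\|h^*\|_*$ such that $R_0=R_1=0$ on $(-\infty,t_1]$, and $\delta_d=\delta_d^*$ on a neighborhood of $[t_1,\infty)$ for all $d$.*

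*Proof.* For a $C^1$ index with positive derivative and $t=\tilde g_d(y)$, we have
$$\delta_d(t)=-h_d(y),\qquad\delta_d'(t)=-h_d'(y)/\tilde g_d'(y).$$
So $h_d$ and $\delta_d$ determine each other. If one of $Nh_d$ and $N\delta_d$ is uniformly small, they agree up to constant factors at corresponding points, because $\langle g_d(y)\rangle\asymp\langle y\rangle$.

Let $t_k=t_1-(k-1)/(2L)$, and start with $(\delta_0,\delta_1)=(\delta_0^*,\delta_1^*)$ on $[t_1,\infty)$. Suppose that $\delta_0,\delta_1$ are $C^1$ on $[t_k,\infty)$ and that
$$M_k=\sup_{[t_k,\infty)}(N\delta_0+N\delta_1)$$
is below a small constant $c_0$. They define $\tilde g_1$ on a half-line $[y_k,\infty)$ with $\tilde g_1(y_k)=t_k$. They define $\tilde g_0$ on a larger half-line, and $\tilde g_0-\tilde g_1\ge1/(2L)$.

For $d\ge2$, (A.1) now defines a strictly increasing $\tilde g_d$ on $[y_k,\infty)$ with $\tilde g_d(y_k)\le t_{k+1}$. Therefore $\delta_2,\dots,\delta_K$ are defined on $[t_{k+1},\infty)$ and satisfy $N\delta_d\le CM_k$. Extend $\delta_0,\delta_1$ to $[t_{k+1},t_k]$ by Lemma 1(b), with $\mathcal J=(-\infty,t_1]$.

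The extension is $C^1$. For $k\ge2$, it is the same implicit function on both sides of $t_k$. For $k=1$, the functions $\delta_2,\dots,\delta_K$ vanish near $t_1$, and hence so does the solution. Moreover,
$$M_{k+1}\le\max\Big(1,\ C\sup_{t\le t_k}\sum_{d\ge2}\kappa_d(t)\Big)M_k .$$
Since $D$ is low at $-\infty$, only finitely many of these factors exceed one. So $M_k\le CM_1\le c_0$ for all $k$ if $\|h^*\|_*$ is small, and the construction covers the whole line. $\square$

*Proof of Theorem 1(b).* Choose $t_1\in(g_2(y^*),g_1(y^*))$ and a compact interval $I$ around $y^*$ on which $g_2<t_1<g_1$. For $\beta^*=\beta+\psi$, each $\delta_d^*$ is supported in $g_d(I)$, which does not contain $t_1$.

Lemma 4 gives a candidate that solves (2.3) for $t\le t_1$. It equals $\beta^*$ on $[q_1(t_1),\infty)\supset I$, because $\delta_0$ and $\delta_1$ are unchanged on $[t_1,\infty)$.

As $D$ is high at $+\infty$, we can apply the reflected lemma to this candidate. This enforces (2.3) for $t\ge t_1$ and leaves all $\delta_d$ unchanged on $(-\infty,t_1]$. So the result $\tilde\beta$ solves (2.3) for all $t$. The second step does not change $\tilde g_d$ on $(-\infty,q_d(t_1)]$, which contains $I$ for $d\ge2$. Finally, $\|h\|_*=O(\|\psi\|_{C^1})$, so all $\tilde g_d'$ are bounded away from zero. $\square$

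*Proof of Theorem 2.* Assume $g_1(y)=y$. Let $\tau$ tend to the end in Assumption 2, and let $r=r(\tilde\beta)\le c(\tau)$. We work within a fixed distance of $\tau$, where Lemma 3 applies. All $o(1)$ terms are uniform, and $C_\tau$ may depend on $\tau$. Since $b'\to0$, we have $g_d(y)=y-(d-1)\theta+o(1)$ with $\theta=b(\tau)\in[1/L,L]$.

*Step 1: the three equations at one level.* Put $w_0=\delta_0(t)/p_{11}(t)$ and $w_j=\kappa_j(t)\delta_j(t)$ for $j\ge1$. Assumptions 1.3, 2.1 and 2.3 give $p_{0j}/p_{zj}\to0$ for $j\ge1$ and $z=1,2$. Also,
$$f_{z0}-f_{00}=-\sum_{j\ge1}(f_{zj}-f_{0j})=O(f_{z1}).$$
So the term $d=0$ contributes only $O(p_{11}|w_0|)$ to $(R_z-R_0)/f_{z1}$. By (A.2) and (A.3),
$$\begin{pmatrix}R_0/f_{11}\\(R_1-R_0)/f_{11}\\(R_2-R_0)/f_{21}\end{pmatrix}=\left[\begin{pmatrix}1&0&\cdots&0\\0&1&\cdots&1\\0&m_1&\cdots&m_K\end{pmatrix}+o(1)\right]\begin{pmatrix}w_0\\\vdots\\w_K\end{pmatrix}.$$
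For any distinct $d,d'\ge1$, the columns $0,d,d'$ of the limit matrix are linearly independent. Hence
$$|w_0|+|w_d|+|w_{d'}|\le C\sum_{j\notin\{0,d,d'\}}|w_j|+C_\tau r.$$
Apply the transfer rule with $\iota=1/|\tau|$. Writing $\bar h(y)$ for the supremum of $|h|$ over an $o(1)$-neighborhood of $y$, we get
$$|h_d(y)|\le\sum_{j\notin\{0,d,d'\}}e^{|\tau|(\mu_d-\mu_j+o(1))}\,\bar h\big(y+(j-d)\theta\big)+C_\tau r,\tag{A.8}$$
$$|h_0(y)|\le e^{-|\tau|\Lambda_\tau}\sum_{j\ge3}\bar h(y+j\theta)+C_\tau r,\tag{A.9}$$
where $\Lambda_\tau\to\infty$ by Assumption 2.1. If $K=2$, the sums are empty and Lemma 2 finishes the proof. So let $K\ge3$.

*Step 2: the weight.* Consider the lines $a_j(\lambda)=\lambda j-\mu_j$, $1\le j\le K$. By Assumption 2.2, no three of them meet in a point. The gap between the largest and the third largest value is therefore positive. It is continuous in $\lambda$ and tends to infinity, so it is at least some $\Gamma\in(0,1]$ for all $\lambda\ge0$.

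Let $H_1=KL+1$. Choose $\varepsilon>0$ and then $H\ge\max(\ell,2H_1)$ such that
$$\varepsilon K^2L^2\le\Gamma,\qquad\varepsilon KLH_1<\mu_2,\qquad\varepsilon(H-H_1)/L\ge\mu_K+1.$$
On $J=[\tau,\tau+H]$, define
$$W(y)=\exp\big(|\tau|\varepsilon(y-\tau)^2/2\big),\qquad M=\sup_J|h|/W.$$
Fix $y\in J$ and put $\lambda=\varepsilon\theta(y-\tau)$. Provided that the neighborhood of $y+(j-d)\theta$ lies in $J$, the $j$-th term of (A.8) is at most
$$MW(y)\exp\Big(|\tau|\big(a_j(\lambda)-a_d(\lambda)+\Gamma/2+o(1)\big)\Big).\tag{A.10}$$

*Step 3: two index errors are small at every $y\in J$.*

Suppose first that $y\le\tau+H-H_1$. Let $d$ and $d'$ index the largest and the second largest $a_j(\lambda)$, so that $a_j(\lambda)-a_d(\lambda)\le-\Gamma$ in (A.10). All neighborhoods in (A.8) and (A.9) lie in $J$. This is clear for $y\ge\tau+H_1$. For smaller $y$ we have $\lambda K<\mu_2$, so $d=1$ and all shifts point to the right. In (A.9), the factor $e^{-|\tau|\Lambda_\tau}$ dominates all ratios of weights, which are $e^{O(|\tau|)}$. Thus $|h_0(y)|$ and $|h_d(y)|$ are at most $o(1)MW(y)+C_\tau r$.

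Suppose next that $y>\tau+H-H_1$, so that $\lambda\ge\mu_K+1$. Use (A.8) with $\{d,d'\}=\{K-1,K\}$, in both orders. Then $j<d$, all shifts point to the left and stay in $J$, and $a_j(\lambda)-a_d(\lambda)\le-1$. So $|h_{K-1}(y)|$ and $|h_K(y)|$ obey the same bound.

By (A.1) and $W\ge1$, we obtain $M\le o(1)M+C_\tau r$. Fix one $\tau$ for which the $o(1)$ factor is at most $1/2$. Then $\sup_J|h|\le Cr$ for all candidates with $r\le c(\tau)$, and Lemma 2 gives $\Omega(\eta)=O(\eta)$. $\square$

*Proof of Corollary 1.* Let $\sigma^2=1-\rho^2$, $c_0=-\infty$ and $c_{K+1}=\infty$. Then $p_{zd}(t)=\pi_d(\gamma_z+\rho t)$, where $\pi_d(v)=P(c_d<\xi\le c_{d+1})$ for $\xi\sim\mathcal N(v,\sigma^2)$. The derivative
$$(\log\pi_d)'(v)=\big(E(\xi\mid c_d<\xi\le c_{d+1})-v\big)/\sigma^2$$
is $O(\langle v\rangle)$ and strictly increasing in $d$. This gives Assumptions 1.2 and 1.3. It also shows that $\pi_1$ increases for $v<c_1$.

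As $v\to-\infty$, Mills' ratio gives $\pi_d(v)\sim\sigma|v|^{-1}\varphi((c_d-v)/\sigma)$ for $d\ge1$. Hence $D$ is low at the end where $\rho t\to-\infty$. By symmetry, it is high at the other end. The same expansion yields the limits in Theorem 1(a) and Assumption 2, with
$$\mu=\frac{|\rho|\min_d(c_{d+1}-c_d)}{\sigma^2},\quad\nu=\frac1{\sigma^2},\quad\mu_d=\frac{|\rho|(c_d-c_1)}{\sigma^2},\quad m_d=e^{(c_d-c_1)(\gamma_2-\gamma_1)/\sigma^2}.$$
This proves (a) and (c).

For (b), take $\tilde\beta$ from Theorem 1(b) and put $\tilde U=\tilde g_D(Y)$. By (A.3) and the bound on $\|h\|_*$, uniformly in $t$,
$$P(D=d\mid\tilde U=t,Z=z)=\frac{f_{zd}(t+\delta_d(t))\,(1+\delta_d'(t))}{\varphi(t)}=p_{zd}(t)\big(1+O(\|\psi\|_{C^1})\big).$$
At the $2K$ points $v=c_d-\gamma_z$, define $Q(v|t)=P(D<d\mid\tilde U=t,Z=z)$. Its log odds are within $O(\|\psi\|_{C^1})$ of those of $\Phi((v-\rho t)/\sigma)$, whose $v$-derivative is bounded away from zero. For small $\psi$, $Q(\cdot|t)$ is therefore increasing along these points for every $t$. Also, $\int Q(v|t)\varphi(t)\,dt=\Phi(v)$.

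Given $\tilde U$ and independently of $Z$, draw one of the $2K+1$ intervals formed by these points according to $Q(\cdot|\tilde U)$. Draw $\tilde V$ from the standard normal law truncated to this interval. Then $\tilde V$ is standard normal, $(\tilde U,\tilde V)$ is independent of $Z$, and (3.1) with $\tilde V$ and $\tilde\beta$ reproduces the law of the data. $\square$

*Proof of Theorem 3.* Coverage follows from the pivotal property. For every $\tilde\beta\in\mathcal B$ and $t$, the event $\{\tilde g_D(Y)\le t\}$ says that the scalar $2D+\Phi(Y)$ lies in a union of at most $K+1$ intervals. Apply the Dvoretzky–Kiefer–Wolfowitz inequality within each instrument group. Together with the bound on $\mathrm{TV}(P_n,P)$, it gives
$$\sup_{\tilde\beta\in\mathcal B}|S_n(\tilde\beta)-r(\tilde\beta)|=O_p(n^{-1/2}),$$
where $r$ is computed under $P$. By the same inequality, $k_n$ and $S_n(\beta^{(n)})$ are $O_p(n^{-1/2})$, and hence so is $S_n(\hat\beta)$. Thus $r\le\eta_n=O_p(n^{-1/2})$ on $\mathcal C_n\cup\{\hat\beta,\beta^{(n)}\}$. The claim follows from the triangle inequality. $\square$

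*Proof of Theorem 4.* The idea is to replace a small part of $U$ by a rapidly oscillating function of $Y$ that behaves like independent normal noise. Moment matching with Hermite expansions is a standard tool for lower bounds, see Cai and Low (2011).

Fix an integer $N\ge2$. There is a smooth $1$-periodic function $\psi$ whose moments $\int_0^1\psi^j$, $1\le j\le N$, are those of $\mathcal N(0,1)$. To see this, consider the moment vectors of smooth functions with support in $(0,1)$. They form a convex set, by concatenation of rescaled functions. Its closure contains every point $(v,\dots,v^N)$. If the normal moment vector were not interior to the closure, separation would give a nonconstant polynomial $Q$ with $Q(v)\ge EQ(U)$ for all $v$, which is impossible. Since a convex subset of $\mathbb R^N$ contains the interior of its closure, $\psi$ exists. After a translation, $\psi(0)\ne0$.

Let $\varepsilon=n^{-\alpha/2}$ and $\omega=\varepsilon^{-1/(k+2)}$. Define $\beta^{(n)}$ by multiplying $\beta$ by $\sqrt{1-\varepsilon^2}$ and adding $\varepsilon\psi(\omega(y-y_0))$ to the intercept. The added term tends to zero in $C^{k+1}$, so the new index is an increasing bijection for large $n$. At $(y_0,x_0,d_0)$, the index changes by $\varepsilon\psi(0)+O(\varepsilon^2)$. So $F$ changes by at least $n^{-\alpha}$ for large $n$. The new residual is
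$$U_n=\sqrt{1-\varepsilon^2}\,U+\varepsilon\psi(\Theta),\qquad\Theta=\omega(Y-y_0)\bmod1.$$

Given $(U,X,Z)$, the $j$-th Fourier coefficient of $\Theta$, $j\ne0$, is at most $(2\pi|j|\omega)^{-N}\int|\partial_y^Nf|\,dy$ in absolute value. Hence, up to a total variation error $O(\omega^{-N})$, $\Theta$ is uniform and independent of $(U,X,Z)$.

For such an independent uniform $\Theta$, put $\xi=\psi(\Theta)$. By Mehler's formula, the $\chi^2$ divergence of $\sqrt{1-\varepsilon^2}\,U+\varepsilon\xi$ from $\mathcal N(0,1)$ is
$$\sum_{j\ge1}\varepsilon^{2j}\big(E\,\mathrm{He}_j(\xi)\big)^2/j!=O(\varepsilon^{2N+2}).$$
Indeed, the first $N$ terms vanish, $\xi$ is bounded, and the Hermite polynomials obey Cramér's bound $|\mathrm{He}_j(v)|\le C\sqrt{j!}\,e^{v^2/4}$.

So the law of $U_n$ given $(X,Z)$ has average total variation distance $O(\omega^{-N}+\varepsilon^{N+1})$ from $\mathcal N(0,1)$. This is $o(1/n)$ if $N$ is large. By maximal coupling given $(X,Z)$, there is a variable $U^*$ with $U^*\mid(X,Z)\sim\mathcal N(0,1)$ and $P(U^*\ne U_n)=o(1/n)$.

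Define $Y^*$ by $X'\beta_1^{(n)}(Y^*)+D\beta_2^{(n)}(Y^*)=U^*$, and let $P_n$ be the law of $(Y^*,D,X,Z)$. It satisfies (2.2) exactly, and $Y^*=Y$ whenever $U^*=U_n$. The laws of the two samples of size $n$ thus have total variation distance $o(1)$. An estimator cannot be at distance less than $n^{-\alpha}/2$ from both values of $F$, which gives the last claim. $\square$
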